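# HÖLDER PARTIAL CALMNESS FOR A CLASS OF NONCONVEX BILEVEL OPTIMAL CONTROL PROBLEMS WITH FREE FINAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel optimal control problems in which the upper level chooses the final time and prescribes the final state of a nonconvex lower level problem. Their value function reformulation is usually analysed under the hypothesis of partial calmness. We show that a Hölder form of this hypothesis follows from controllability. Suppose that, at a local solution, the linearized upper level is controllable, the lower level trajectory is a normal extremal along which the maximized Hamiltonian is smooth, and a Kalman rank condition holds in $r$ steps at the final time. Then the lower level optimality gap, raised to the power $1/(2r)$, is a locally exact penalty. The exponent is optimal for every $r$. No uniqueness, second order sufficiency, analyticity, genericity or continuity of the value function is assumed. We also prove sharp error bounds. For well-posed problems we obtain a convergence rate when the value function is approximated, and the same exponent for almost every fixed final time.

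*2020 Mathematics Subject Classification.* 49K40, 49K15, 91A65.
*Key words and phrases.* Bilevel optimal control, value function, partial calmness, exact penalty, error bound, controllability.

## 1. Introduction

We consider two optimal control problems coupled through a terminal constraint. Let $\mathcal I\subset(0,\infty)$ be a bounded open interval.

**Problem 1.1 (ULP).** Minimize $\Phi(T,x(T),y(T))$ subject to $T\in\mathcal I$ and
$$\dot y=F(t,x,y,v),\qquad v(t)\in V,\qquad y(0)=y_0,\tag{1.1}$$
where $(x,u)$ solves $LLP(T,\psi(y(T)))$.

**Problem 1.2 ($LLP(T,z)$).** Minimize $J_T(x,u)=\int_0^TL(t,x,u)\,dt$ subject to $x(T)=z\in\mathbb R^n$ and
$$\dot x=f(t,x,u),\qquad u(t)\in U,\qquad x(0)=x_0.\tag{1.2}$$

Let $\mathcal V(T,z)$ be the optimal value of $LLP(T,z)$. A solution $(x,u)$ of (1.2) on $[0,T]$ is a *process*, and its *gap* is
$$\Gamma=J_T(x,u)-\mathcal V(T,x(T))\ge0 .$$
The process is *optimal* if $\Gamma=0$. A tuple $\zeta=(T,x,u,y,v)$ with $T\in\mathcal I$ is *admissible* if it satisfies (1.1), (1.2) and $x(T)=\psi(y(T))$. It is *feasible* if, in addition, $\Gamma(\zeta)=0$.

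Palagachev and Gerdts [16] studied this kind of coupling and applied it to a pursuit problem with free final time. Following [19, 20], they derive necessary conditions under *partial calmness*, which means that a solution also minimizes $\Phi+\mu\Gamma$ among admissible tuples. They leave open the use of a numerically computed value function. Both matters depend on one question: how much can the upper level gain if the lower level is solved only up to an error $\varepsilon$?

Partial calmness asserts that the gain is $O(\varepsilon)$. This is restrictive even for convex or linearly structured lower levels [8, 14]. A square root penalty is exact under strong monotonicity of the lower level [21], and some fractional power is exact for finite dimensional subanalytic problems [12]. For nonconvex lower levels, partial calmness of a reformulation that includes the stationarity conditions is generic when the upper variable is scalar [10]. The recent approach [2] requires a directional single-valued localization of the stationary points. See [15] for a survey of bilevel optimal control. We know of no earlier estimate that allows a smooth lower level control problem to have conjugate points of any order and arbitrarily many solutions.

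We give such an estimate, with an exponent that depends only on a controllability index. The following assumptions hold throughout.

- $(A_1)$ $\Phi$, $F$ and $\psi$ are of class $C^2$. The functions $f$, $L$ and their first two derivatives in $x$ are continuous.
- $(A_2)$ $U$ and $V$ are compact subsets of Euclidean spaces. On bounded time intervals, $f$ and $F$ grow at most linearly in the states.
- $(A_3)$ The sets $\{(f(t,x,u),L(t,x,u)+a):u\in U,\ a\ge0\}$ are convex.

Put $H(t,x,p)=\max_{u\in U}\{p\cdot f(t,x,u)-L(t,x,u)\}$. An *extremal* is a solution of $\dot x=H_p$, $\dot p=-H_x$.

**Definition 1.3.** An optimal process $(\hat x,\hat u)$ on $[0,\hat T]$ is *regular of index $r$* if $\hat x$ belongs to an extremal $(\hat x,\hat p)$ with the following properties.

1. Near the graph of $(\hat x,\hat p)$, the gradient $\nabla_{x,p}H$ exists and is Lipschitz in $(x,p)$, uniformly in $t$. Near the final point of the graph, $H$ is of class $C^\infty$.
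2. With $A=\partial_xH_p$, $B_0=H_{pp}$ and $B_{j+1}=\dot B_j-AB_j$ along the extremal,
$$\operatorname{rank}\,[B_0(\hat T),\dots,B_{r-1}(\hat T)]=n.\tag{1.3}$$

It is *smooth of index $r$* if, in addition, $H$ is of class $C^\infty$ near the whole graph.

**Definition 1.4.** The upper level is *controllable* at $\hat\zeta$ if the vectors $\psi'(\hat y(\hat T))\Delta(\hat T)$ fill $\mathbb R^n$. Here $\dot\Delta=F_y\Delta+F_vw$ along $\hat\zeta$, $\Delta(0)=0$, and $w$ ranges over the bounded measurable functions that vanish wherever $\hat v(t)\notin\operatorname{int}V$.

Our main result is Theorem 3.4. At a local solution with controllable upper level and a smooth process of index $r$, the local gain is $O(\varepsilon^{1/(2r)})$. If the process is only regular, the distance to the feasible set is locally $O(\varepsilon^{1/(2r+1)})$. Theorem 3.5 gives global versions for well-posed problems. Section 4 treats time optimal pursuers and shows that the local exponents are optimal.

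The proof repairs an $\varepsilon$-optimal process by shortening it. Removing a time $s$ adds convexity of order $s^{2r-1}$ to the lower level problem. A displacement of the target of the same order then lets the upper level select a favourable exact response. The total price is of order $s+\varepsilon/s^{2r-1}$.

Several ingredients come from elsewhere. The order $s^{2r-1}$ is that of Seidman's estimate for fast controls [18]. Shortening arguments appear in Mather's crossing lemma [13] and in the theory of the cut locus [3, 9, 11]. Lower supports of the value function are used in [1, 17] to obtain uniqueness of minimizers and smoothness. Our Lemma 2.2 is a quantitative form of that idea.

**Remark 1.5.** Suppose that the data are $C^\infty$, $U$ is convex, $f$ is affine in $u$ and $L_{uu}>0$. Then property 1 holds along every normal extremal whose control is unsaturated at $\hat T$, and (1.3) is the usual rank condition for the linearized system. Full velocity control gives $r=1$, and full acceleration control gives $r=2$. Unlike [16], we require the terminal constraint to fix the whole lower level state. Bang-bang lower levels, including the box constrained pursuer of [16], are not covered.

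## 2. Stability of almost optimal processes

In this section $(\hat x,\hat u)$ is regular of index $r$, and $(\hat x,\hat p)$ is continued slightly beyond $\hat T$. The letter $C$ denotes constants depending only on the data and on $(\hat x,\hat p)$. We write $\|x\|=\max|x|+\|\dot x\|_{L^2}$, and differences are taken on the common interval of definition. By Filippov's existence theorem [4], $LLP(T,z)$ has a solution whenever $\mathcal V(T,z)<\infty$.

Define
$$E(t,x,p,u)=H(t,x,p)-p\cdot f(t,x,u)+L(t,x,u)\ge0 .$$
A nonnegative function $g$ with bounded Lipschitz gradient satisfies $|\nabla g|^2\le Cg$ away from the boundary of its domain, as a short gradient step shows. Hence there is $R>0$ such that
$$|E_x|^2+|E_p|^2\le CE\quad\text{in the tube } |(x,p)-(\hat x,\hat p)(t)|\le R.\tag{2.1}$$
Since $E_p=H_p-f$, each extremal in this tube is a trajectory of the control system, for any measurable control with $E=0$.

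### 2.1. Regular processes

**Lemma 2.1.** *There are an open interval $I\ni\hat T$, an open ball $\mathcal O\supset\hat x(\bar I)$ and $\kappa>0$ with the following properties. Let $t<T$ lie in $I$, let $s=T-t$ and $\delta=\kappa s^{2r-1}\le1$, and let $J$ denote the cost on $[t,T]$. Let $(\gamma,\pi)$ be an extremal in a fixed small neighbourhood of $(\hat x,\hat p)$.*

*(a) Every trajectory $(x,u)$ in $\mathcal O$ on $[t,T]$ with the same endpoints as $\gamma$ satisfies $\|x-\gamma\|^2\le C(J(x,u)-J(\gamma))$.*

*(b) If $|h|\le\delta$, some trajectory in $\mathcal O$ leads from $(t,\gamma(t)+h)$ to $(T,\gamma(T))$ at cost at most $J(\gamma)-\pi(t)\cdot h+|h|^2/\delta$.*

*(c) With $\gamma(T)$ fixed, the derivative of $\gamma(t)$ with respect to $\pi(T)$ is invertible.*

*Proof.* The method of characteristics gives a smooth function $\phi(\tau,x,q)$ near $(\hat T,\hat x(\hat T),\hat p(\hat T))$ with
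$$\phi_\tau+H(\tau,x,\phi_x)=0,\qquad\phi(\hat T,x,q)=q\cdot x .$$
Choose a small ball $\mathcal O$ around $\hat x(\hat T)$, a small ball of parameters $q$ around $\hat p(\hat T)$, and then a short interval $I$. The matrix $Y=\partial_q\phi_x$ is close to the identity. Thus the extremals under consideration have the form $\pi=\phi_x(\tau,\gamma,q)$ with constant $q$.

Along any trajectory in $\mathcal O$ we have $L-\frac d{d\tau}\phi(\tau,x,q)=E(\tau,x,\phi_x,u)$. So the cost difference in (a) equals $\int E$. By (2.1), $|\dot x-H_p(\tau,x,\phi_x)|^2\le CE$, and Gronwall's lemma gives (a).

Differentiating the equation for $\phi$ shows that, along an extremal,
$$\tfrac d{d\tau}\phi_q=0,\qquad\tfrac d{d\tau}\phi_{qq}=-Y^\top B_0Y,\qquad\dot Y=-A^\top Y-\phi_{xx}B_0Y.\tag{2.2}$$
For a unit vector $a$ put $\eta=Ya$ and $o=B_0\eta$. Then
$$\tfrac d{d\tau}(B_j^\top\eta)=B_{j+1}^\top\eta-B_j^\top\phi_{xx}\,o .$$
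By induction, $B_j^\top\eta$ is a combination of $o,\dots,o^{(j)}$ with smooth bounded coefficients. Condition (1.3) persists nearby, so $\sum_{j<r}|o^{(j)}(T)|\ge1/C$. Taylor's formula and the equivalence of norms on polynomials of degree less than $r$ give
$$\|o\|_{L^2(t,T)}\ge s^{r-1/2}/C-Cs^{r+1/2}.$$
Since $B_0$ is bounded and positive semidefinite, for $I$ short we obtain
$$G:=\int_t^TY^\top B_0Y\,d\tau\ \ge\ \frac{s^{2r-1}}C\,\mathrm{Id}.$$

Fix $z=\gamma(T)$. Let $\Xi(q)$ be the position at time $t$ of the extremal with parameter $q$ through $(T,z)$. Differentiating $\phi_q(t,\Xi(q),q)=\phi_q(T,z,q)$ and using (2.2) gives $Y(t)^\top\Xi'(q)=-G$. Hence $|\Xi'(q)^{-1}|\le Cs^{1-2r}$, which proves (c).

For $\kappa$ small and $|h|\le\delta$, the segment $\gamma(t)+\theta h$, $0\le\theta\le1$, therefore lifts under $\Xi$ to a path $q(\theta)$ in the parameter ball, with $|q'(\theta)|\le Cs^{1-2r}|h|$. The cost of the corresponding extremal is $\phi(T,z,q)-\phi(t,\Xi(q),q)$. Its derivative in $\theta$ is
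$$-\phi_x(t,\gamma(t)+\theta h,q(\theta))\cdot h\le-\pi(t)\cdot h+Cs^{1-2r}|h|^2 .$$
This gives (b) for $\kappa$ small. □

The next lemma does not assume that the process stays near $\hat x$. This is why we need no hypothesis on competing lower level solutions.

**Lemma 2.2.** *There is $\rho_*>0$ with the following property. Let $(x,u)$ be a process on $[0,t]$, $t\in I$, and let $|(x(t),\pi)-(\hat x,\hat p)(t)|\le\rho_*$. Let $0<\delta\le1$ and $0\le\varepsilon\le\rho_*\delta$, and suppose that*
$$\mathcal V(t,x(t)+h)\ge J_t(x,u)+\pi\cdot h-|h|^2/\delta-\varepsilon\qquad(|h|\le\delta).\tag{2.3}$$
*Then the extremal $(X,P)$ with $(X,P)(t)=(x(t),\pi)$ satisfies $\|x-X\|\le C\sqrt{\varepsilon/\delta}$ on $[0,t]$.*

*Proof.* Solve $\dot p=-f_x^\top p+L_x$ along $(x,u)$ with $p(t)=\pi$. Let $[\sigma,t]$ be the largest interval on which $(x,p)$ stays in the tube (2.1). On this interval
$$\dot x=H_p-E_p,\qquad\dot p=-H_x+E_x.\tag{2.4}$$
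Put $\mathcal E=\int_\sigma^tE(\tau,x,p,u)\,d\tau$, which is at most $C$.

Choose a measurable control $u^*$ with $E(\tau,x,p,u^*)=0$ on $[\sigma,t]$ and $u^*=u$ before $\sigma$. For $\theta\in[0,1]$ let $f^\theta=(1-\theta)f(\cdot,\cdot,u)+\theta f(\cdot,\cdot,u^*)$, and define $L^\theta$ in the same way. Let $x^\theta$ solve $\dot x^\theta=f^\theta(\tau,x^\theta)$, $x^\theta(0)=x_0$. By $(A_3)$ and measurable selection,
$$\mathcal V(t,x^\theta(t))\le\int_0^tL^\theta(\tau,x^\theta)\,d\tau .$$
The difference $\Delta=x^\theta-x$ vanishes on $[0,\sigma]$. By (2.1) and Gronwall's lemma, $\max|\Delta|\le C\theta\sqrt{\mathcal E}$.

Let $k^\theta=p\cdot f^\theta-L^\theta$. Along $x$ on $[\sigma,t]$ we have $k^\theta-k^0=\theta E$ and $k_x^\theta-k_x^0=\theta E_x$. Integration by parts, Taylor's formula and (2.1) give
$$\begin{aligned}\int_0^tL^\theta(\tau,x^\theta)\,d\tau-J_t(x,u)-\pi\cdot\Delta(t)&=-\int_\sigma^t\big[k^\theta(x^\theta)-k^0(x)-k_x^0(x)\cdot\Delta\big]d\tau\\&\le-\theta\mathcal E+C\theta^2\mathcal E .\end{aligned}$$
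Take $\theta$ to be a small fixed multiple of $\delta$. Then $|\Delta(t)|\le\delta$, and (2.3) yields
$$\theta\mathcal E\le C\theta^2\mathcal E/\delta+\varepsilon\le\tfrac12\theta\mathcal E+\varepsilon .$$
Thus $\mathcal E\le C\varepsilon/\delta$. By (2.4), (2.1) and Gronwall's lemma, $\|(x,p)-(X,P)\|\le C\sqrt{\varepsilon/\delta}$ on $[\sigma,t]$. For $\rho_*$ small, $(x,p)(\sigma)$ is then interior to the tube. Hence $\sigma=0$. □

Fix $t_0<t_1<\hat T$ in $I$ and put $\hat\xi=\hat x(t_1)$. By Lemma 2.1(c) and the implicit function theorem, for $(T,z,\xi)$ near $(\hat T,\hat x(\hat T),\hat\xi)$ exactly one extremal $(\gamma,\pi)$ near $(\hat x,\hat p)$ joins $(t_1,\xi)$ to $(T,z)$. This extremal and its cost $c(T,z,\xi)$ depend smoothly on $(T,z,\xi)$, and
$$c_z=\pi(T),\qquad c_\xi=-\pi(t_1),\qquad\det c_{z\xi}\ne0.\tag{2.5}$$
The same construction applies on $[t_0,t_1]$.

A process on $[0,T]$ is *$\rho$-near* if $|T-\hat T|+\max|x-\hat x|\le\rho$. For such a process we use the following notation.

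- $\xi=x(t_1)$ and $z=x(T)$.
- $(\gamma,\pi)$ is the extremal joining $(t_1,\xi)$ to $(T,z)$.
- $\varepsilon$ is an upper bound for the gap.
- Given $s>0$, we put $t=T-s$ and $\delta=\kappa s^{2r-1}$.

Let $\bar x$ follow $x$ until $t_1$ and $\gamma$ afterwards. By Lemma 2.1(a), its gap is at most $\varepsilon$, and $\|x-\bar x\|\le C\sqrt\varepsilon$. Now let $t_1\le t<T$. Append the trajectory of Lemma 2.1(b) to any process ending at $(t,\gamma(t)+h)$. The total cost is at least $\mathcal V(T,z)\ge J_T(\bar x)-\varepsilon$. Therefore
$$\mathcal V(t,\gamma(t)+h)\ge J_t(\bar x)+\pi(t)\cdot h-|h|^2/\delta-\varepsilon\qquad(|h|\le\delta).\tag{2.6}$$

**Proposition 2.3.** *There is $\rho_0>0$ such that the following holds for every $\rho_0$-near process. If $0<s\le\rho_0$ and $\varepsilon+|h|\le\rho_0\delta$, then $LLP(t,\gamma(t)+h)$ has a solution, and every solution $x'$ satisfies*
$$\|x'-x\|\le C\sqrt{(\varepsilon+|h|)/\delta}.$$

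*Proof.* We have
$$\mathcal V(t,\gamma(t)+h)\le J_{t_1}(x,u)+c(t,\gamma(t)+h,\xi)\le J_t(\bar x)+C|h| ,$$
so a solution $x'$ exists. Use (2.6) at $h+h'$ with $|h'|\le\delta/2$. It shows that $x'$ satisfies (2.3) with the covector $\pi(t)$ and the parameters $\delta/2$ and $\varepsilon+C|h|$. Also $\bar x$ satisfies (2.3), by (2.6) itself. Apply Lemma 2.2 to both. The two resulting extremals differ by at most $C|h|$, and the claim follows. □

### 2.2. Smooth processes

For the rest of this section, $(\hat x,\hat u)$ is smooth of index $r$.

**Lemma 2.4.** *For $\xi$ near $\hat\xi$ there is a smooth family of extremals $(X_\xi,P_\xi)$ through $(\hat x,\hat p)$ such that $X_\xi$ solves $LLP(t_1,\xi)$. In particular, $\mathcal V(t_1,\cdot)$ is smooth near $\hat\xi$, with gradient $P_\xi(t_1)$.*

*Proof.* For small $h$,
$$|\mathcal V(t_1,\hat\xi+h)-\mathcal V(t_1,\hat\xi)-\hat p(t_1)\cdot h|\le C|h|^2 .$$
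The lower bound is (2.6) for $\hat x$. The upper bound follows by joining $(t_0,\hat x(t_0))$ to $(t_1,\hat\xi+h)$ with an extremal.

A solution $x'$ of $LLP(t_1,\hat\xi+h)$ thus satisfies (2.3) with $\pi=\hat p(t_1)$, a fixed $\delta$, and $\varepsilon=C|h|^2$. Lemma 2.2 gives $\|x'-\hat x\|\le C|h|$. By Lemma 2.1(a), $x'$ agrees on $[t_0,t_1]$ with the extremal joining its endpoints, and this extremal lies within $C|h|$ of $(\hat x,\hat p)$. The argument for (2.6), applied on $[t_0,t_1]$, gives (2.3) for $x'$ at time $t_0$ with $\varepsilon=0$. By Lemma 2.2, $x'$ agrees with the same extremal on $[0,t_0]$.

Consider the smooth map that sends the initial covector of an extremal from $x_0$ to its position at $t_1$. We have shown that it attains $\hat\xi+h$ within distance $C|h|$ of $\hat p(0)$. Its derivative at $\hat p(0)$ is therefore onto. The inverse function theorem gives the family, and the first variation formula gives the gradient. □

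The extremals $X_\xi$ extend slightly beyond $\hat T$. Define the smooth function
$$W(T,z,\xi)=\mathcal V(t_1,\xi)+c(T,z,\xi)$$
for $(T,z)$ near $(\hat T,\hat x(\hat T))$ and $\xi$ in a ball $\Omega$ around $\hat\xi$. By (2.5), we may shrink these sets so that $z\mapsto W_\xi$ and $\xi\mapsto W_z$ are uniformly bi-Lipschitz. Let $\Omega'$ be the concentric ball of half the radius.

**Lemma 2.5.** *There is $\rho_1>0$ such that every $\rho_1$-near process has $\xi\in\Omega'$ and the following properties.*

*(a) If $\varepsilon\le\rho_1$, then $\|x-X_\xi\|\le C\sqrt\varepsilon$ and*
$$W(T,z,\xi)-\varepsilon\le\mathcal V(T,z)\le W(T,z,\xi')\qquad(\xi'\in\Omega).\tag{2.7}$$

*(b) Put $D_\tau(\xi')=W(\tau,\gamma(\tau),\xi')-W(\tau,\gamma(\tau),\xi)$. If $0<s\le\rho_1$, then*
$$D_t(\xi')\ge D_T(\xi')+\frac\delta C|\xi'-\xi|^2\qquad(\xi'\in\Omega).\tag{2.8}$$

In particular, a $\rho_1$-near optimal process equals $X_\xi$, and $\xi$ minimizes $W(T,z,\cdot)$.

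*Proof.* (a) The number $W(T,z,\xi')$ is the cost of a process ending at $(T,z)$, and $W(T,z,\xi)\le J_T(\bar x)$. This gives (2.7). The gradient inequality for the nonnegative function $W(T,z,\cdot)-\mathcal V(T,z)$ yields
$$|P_\xi(t_1)-\pi(t_1)|=|W_\xi(T,z,\xi)|\le C\sqrt\varepsilon .$$
So the continuation of $\gamma$ to $[0,T]$ is within $C\sqrt\varepsilon$ of $X_\xi$. It is also within $C\sqrt\varepsilon$ of $x$. On $[t_1,T]$ this was noted above, and on $[0,t_1]$ it follows from (2.6) at $t_1$ and Lemma 2.2.

(b) Let $w=W_z(t,\gamma(t),\xi')-W_z(t,\gamma(t),\xi)$. The subtracted term equals $\pi(t)$. We have $|w|\ge|\xi'-\xi|/C$, and we may assume $|w|\le1$.

For $|h|\le\delta$, follow the extremal from $(t_1,\xi')$ to $(t,\gamma(t)+h)$, and then the trajectory of Lemma 2.1(b). By Lemma 2.1(a), this costs at least $c(T,z,\xi')$. The cost of $\gamma$ on $[t,T]$ is $W(T,z,\xi)-W(t,\gamma(t),\xi)$. Expanding in $h$, we obtain for small $s$
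$$D_T(\xi')\le D_t(\xi')+w\cdot h+2|h|^2/\delta .$$
The choice $h=-\delta w/4$ gives (2.8). □

Proposition 2.3 gives an exact response at distance $O(\sqrt{\varepsilon/\delta})$. The next theorem reduces the displacement in any prescribed direction to $O(\varepsilon/\delta)$.

**Theorem 2.6.** *For every $\eta>0$ there are $\rho,K>0$ such that the following holds for every $\rho$-near process. If $0<s\le\rho$, $\varepsilon\le\rho\delta$ and $|\ell|\le1$, then there is $\xi'$ with $|\xi'-\xi|\le\eta$ such that $X_{\xi'}$ is optimal on $[0,T-s]$ and*
$$\ell\cdot(\xi'-\xi)+|\xi'-\xi|^2\le K\varepsilon/s^{2r-1}.$$

*Proof.* Let $\theta=\kappa_1\delta$, with $\kappa_1>0$ to be chosen. There is $z'$ with $|z'-\gamma(t)|\le C\theta$ and
$$W_\xi(t,z',\xi)=W_\xi(t,\gamma(t),\xi)+\theta\ell .$$
By Proposition 2.3, $LLP(t,z')$ has a solution within $C\sqrt{\rho+\kappa_1}$ of $x$. For $\rho$ and $\kappa_1$ small, this solution is $\rho_1$-near. It therefore equals $X_{\xi'}$, where $|\xi'-\xi|\le\eta$ and $\xi'$ minimizes $W(t,z',\cdot)$.

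The function $W(t,z',\cdot)-W(t,\gamma(t),\cdot)$ has gradient $\theta\ell$ at $\xi$, and its Hessian is bounded by $C\theta$. Also $D_T\ge-\varepsilon$ by (2.7). With (2.8) we find
$$0\ge W(t,z',\xi')-W(t,z',\xi)\ge-\varepsilon+\theta\,\ell\cdot(\xi'-\xi)+\Big(\frac\delta C-C\theta\Big)|\xi'-\xi|^2 .$$
For $\kappa_1$ small, the last coefficient is at least $\theta$. Divide by $\theta$. □

Our second stability theorem rests on an elementary inequality. It is related to the Fefferman–Phong decomposition of nonnegative functions into squares [6].

**Lemma 2.7.** *Let $g\in C^4(\mathbb R)$ satisfy $g\ge0$ and $g^{(4)}\le24M^2$, where $M>0$. Then*
$$g(a)\ge g(0)+g'(0)a-2M\sqrt{g(0)}\,a^2\qquad(a\in\mathbb R).$$

*Proof.* Let $a\ne0$. Let $Q$ be the quartic with leading coefficient $M^2$ that matches $g$ and $g'$ at $0$ and $a$. The remainder formula of Hermite interpolation gives $Q\ge g\ge0$. Hence $Q=|k|^2$ on $\mathbb R$, where $k(\tau)=k_0+k_1\tau+M\tau^2$ with $k_0,k_1\in\mathbb C$. Therefore
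$$g(a)=|k(a)|^2\ge|k_0|^2+2\operatorname{Re}\big(\bar k_0(k_1a+Ma^2)\big).$$
Since $|k_0|^2=g(0)$ and $2\operatorname{Re}(\bar k_0k_1)=g'(0)$, the claim follows. □

**Theorem 2.8.** *There is $\rho>0$ such that every $\rho$-near process with gap at most $\varepsilon\le\rho$ lies within $C\sqrt\varepsilon$ of $X_\xi$, and $X_\xi$ is optimal on $[0,T-C\varepsilon^{1/(4r-2)}]$.*

*Proof.* Lemma 2.5(a) gives the first claim and settles the case $\varepsilon=0$. Let $\varepsilon>0$.

By (2.7), the function $W(T,z,\cdot)-\mathcal V(T,z)$ is nonnegative on $\Omega$, is at most $\varepsilon$ at $\xi$, and is uniformly bounded in $C^4$. Multiply it by a fixed nonnegative cutoff that is supported in $\Omega$ and equals one on $\Omega'$. Lemma 2.7, applied on lines through $\xi$, gives
$$W(T,z,\xi')-W(T,z,\xi)-W_\xi(T,z,\xi)\cdot(\xi'-\xi)\ge-C\sqrt\varepsilon\,|\xi'-\xi|^2\qquad(\xi'\in\Omega').$$
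Replace $z$ by $X_\xi(T)$. This changes the left side by at most $C\sqrt\varepsilon|\xi'-\xi|^2$ and makes $W_\xi$ vanish. Then (2.8), for the process $X_\xi$, yields
$$W(t,X_\xi(t),\xi')-W(t,X_\xi(t),\xi)\ge\Big(\frac\delta C-C\sqrt\varepsilon\Big)|\xi'-\xi|^2 .$$

Choose $s$ so that $\delta=K\sqrt\varepsilon$, with $K$ large and then $\rho$ small. Then $\xi$ is the only minimizer of $W(t,X_\xi(t),\cdot)$ in $\Omega'$. Since $|X_\xi(t)-\gamma(t)|\le C\sqrt\varepsilon$, Proposition 2.3 gives a solution of $LLP(t,X_\xi(t))$ within $C/\sqrt K$ of $x$. This solution is $\rho_1$-near, so Lemma 2.5(a) identifies it with $X_\xi$. □

## 3. Single level transformation and partial calmness

The value function turns ULP into the following problem.

**Problem 3.1.** Minimize $\Phi(\zeta)$ over all admissible $\zeta$ with $\Gamma(\zeta)\le0$.

We rescale time to $[0,1]$ and put
$$d(\zeta,\zeta')=|T-T'|+\|x(T\cdot)-x'(T'\cdot)\|_{C[0,1]}+\|v(T\cdot)-v'(T'\cdot)\|_{L^1(0,1)} .$$
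Neighbourhoods and local solutions refer to $d$. By Gronwall's lemma, $d$ also controls the difference of the upper level states.

**Definition 3.2.** Problem 3.1 is *partially calm of order $\beta$* at a local solution $\hat\zeta$ if, for some $\mu\ge0$,
$$\Phi(\zeta)+\mu\,\Gamma(\zeta)^\beta\ge\Phi(\hat\zeta)$$
for all admissible $\zeta$ near $\hat\zeta$.

Order one is the usual notion. The next lemma lets the upper level follow changes of the lower level trajectory. In its statement and proof, all functions are rescaled to $[0,1]$.

**Lemma 3.3.** *Let the upper level be controllable at the admissible tuple $\hat\zeta$. There is a ball $\mathcal N$ around $(\hat T,\hat x)$ in $\mathbb R\times C([0,1],\mathbb R^n)$ with the following property. For every admissible $\zeta$ near $\hat\zeta$ and every $(T',x')\in\mathcal N$, there is a solution $(y',v')$ of (1.1), driven by $x'$ with final time $T'$, such that*
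$$\psi(y'(1))=x'(1),\qquad\|v'-v\|_{L^\infty}\le C\big(|T'-T|+\max|x'-x|\big).$$
*The resulting upper level cost $\Psi(T',x')$ is of class $C^2$ on $\mathcal N$, with bounds independent of $\zeta$, and $\Psi(T,x)=\Phi(\zeta)$.*

*Proof.* Let $\chi(v)$ be the distance from $v$ to the complement of $V$. The functions $\chi(\hat v)w$ with $w\in L^\infty$ are $L^1$-dense among the variations of Definition 1.4. So there are $w_1,\dots,w_n\in L^\infty$ such that the variations $\chi(\hat v)w_i$ produce a basis of $\mathbb R^n$.

For small $a\in\mathbb R^n$, the control $v'=v+\chi(v)\sum a_iw_i$ takes values in $V$. The corresponding endpoint $y'(1)$ is a $C^2$ function of $(T',x',a)$, with bounds uniform in $v$. Consider $\psi(y'(1))-x'(1)$ and its derivative in $a$ at the point $(\hat T,\hat x,0)$. Both depend continuously on $v\in L^1$. For $v=\hat v$, the first vanishes and the second is invertible.

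The implicit function theorem gives a unique small zero $a(T',x')$ on a fixed ball $\mathcal N$, with uniform $C^2$ bounds. Since $\zeta$ is admissible, $a(T,x)=0$. □

**Theorem 3.4.** *Let $(A_1)$–$(A_3)$ hold. Let $\hat\zeta$ be feasible, let the upper level be controllable at $\hat\zeta$, and let $(\hat x,\hat u)$ be regular of index $r$.*

*(a) For every admissible $\zeta$ near $\hat\zeta$ there is a feasible $\zeta'$ with*
$$d(\zeta,\zeta')\le C\,\Gamma(\zeta)^{1/(2r+1)} .$$
*In particular, if $\hat\zeta$ is a local solution, Problem 3.1 is partially calm of order $1/(2r+1)$ there.*

*(b) If $(\hat x,\hat u)$ is smooth of index $r$ and $\hat\zeta$ is a local solution, then Problem 3.1 is partially calm of order $1/(2r)$ at $\hat\zeta$.*

*(c) If $(\hat x,\hat u)$ is smooth of index one, then the exponent in (a) can be replaced by $1/2$.*

*None of these three exponents can be increased in general.*

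*Proof.* Put $\varepsilon=\Gamma(\zeta)$. The assertions are immediate if $\varepsilon=0$ or if $\varepsilon$ exceeds a fixed positive number. So let $\varepsilon>0$ be small. Trajectories are uniformly Lipschitz, so shortening by $s$ changes a rescaled trajectory by at most $Cs$.

For (a), apply Proposition 2.3 with $h=0$ and $s=\varepsilon^{1/(2r+1)}$. It gives an optimal process on $[0,T-s]$ within $Cs$ of $x$. Lemma 3.3 completes it to a feasible tuple. Partial calmness follows because $\Phi$ is Lipschitz with respect to $d$. For (c), use Theorem 2.8 instead of Proposition 2.3.

For (b) we prove a statement that does not use the local optimality of $\hat\zeta$.

*Claim.* For every neighbourhood of $\hat\zeta$ there is $K$ with the following property. Let $\zeta$ be admissible and close enough to $\hat\zeta$, let $\Gamma(\zeta)\le\varepsilon$ with $\varepsilon>0$ small, and let $\varepsilon^{1/(2r)}\le s\le2\varepsilon^{1/(2r)}$. Then the neighbourhood contains a feasible $\zeta'$ with final time $T-s$ and
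$$\Phi(\zeta')\le\Phi(\zeta)+Ks.\tag{3.1}$$

To see this, put $\Lambda(T',\xi')=\Psi(T',X_{\xi'}(T'\cdot))$. Its first two derivatives are bounded by some $M>0$ independent of $\zeta$. By Lemma 2.5(a) and $\sqrt\varepsilon\le s$,
$$\Lambda(T-s,\xi)\le\Phi(\zeta)+C(s+\sqrt\varepsilon)\le\Phi(\zeta)+Cs .$$
Since $\varepsilon/s^{2r-1}\le s$, Theorem 2.6 applies with $\ell=\Lambda_\xi(T-s,\xi)/M$. It gives a process $X_{\xi'}$ that is optimal on $[0,T-s]$ and satisfies
$$\Lambda(T-s,\xi')-\Lambda(T-s,\xi)\le M\big(\ell\cdot(\xi'-\xi)+|\xi'-\xi|^2\big)\le MKs .$$
Lemma 3.3 completes $X_{\xi'}$ to a feasible $\zeta'$ with cost $\Lambda(T-s,\xi')$. It lies in the prescribed neighbourhood if $\eta$ in Theorem 2.6 is small. This proves the claim, after enlarging $K$.

If $\hat\zeta$ is a local solution, then $\Phi(\hat\zeta)\le\Phi(\zeta')$, and (3.1) gives (b). Optimality of the exponents is proved in Section 4.2. □

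We turn to global statements. Let $m$ be the optimal value of ULP. We call ULP *well posed* if $m$ is finite and every admissible sequence with $\Gamma(\zeta_k)\to0$ and $\limsup\Phi(\zeta_k)\le m$ has a subsequence converging to a solution. Let $ULP_T$ be the problem with final time fixed at $T$, and let $m(T)$ be its value. Its well-posedness is defined in the same way.

**Theorem 3.5.** *Let $(A_1)$–$(A_3)$ hold.*

*(a) Suppose that ULP is well posed, and that at each solution the upper level is controllable and the lower level process is smooth of index $r$. Then there is $\mu$ such that*
$$\Phi(\zeta)+\mu\,\Gamma(\zeta)^{1/(2r)}\ge m\quad\text{for all admissible }\zeta.\tag{3.2}$$

*(b) Suppose that these hypotheses hold for $ULP_T$ for every $T\in\mathcal I$. Then, for almost every $T\in\mathcal I$, inequality (3.2) holds for $ULP_T$ with some $\mu=\mu(T)$.*

*Proof.* (a) Otherwise there are admissible $\zeta_k$ with $\Phi(\zeta_k)+k\Gamma(\zeta_k)^{1/(2r)}<m$. By $(A_2)$, $\Phi$ is bounded on admissible tuples, so $\Gamma(\zeta_k)\to0$. A subsequence converges to a solution, which contradicts Theorem 3.4(b).

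(b) We use monotonicity, as in Clarke's result that calmness holds for almost every perturbation [5, Section 6.4]. Restrictions of optimal processes are optimal. Hence Lemma 3.3, applied at a solution of $ULP_T$, gives $m(T-s)\le m(T)+C_Ts$ for small $s>0$.

It follows that $\mathcal I$ is a countable union of sets $Z$ on each of which $m(T)+kT$ is nondecreasing for some integer $k$. This function extends from $Z$ to a nondecreasing function on $(\inf Z,\sup Z)$. Apart from a null set, each $T\in Z$ is a point of differentiability of the extension and a density point of $\bar Z$. For such $T$ and all small $\sigma>0$, there is $s\in(\sigma,2\sigma)$ with $T-s\in Z$, and hence
$$m(T-s)\ge m(T)-C_T's .$$

Let $\zeta$ be admissible for $ULP_T$, close to a solution, and with small positive gap. Take $\sigma=\Gamma(\zeta)^{1/(2r)}$. Then (3.1) gives
$$m(T)-C_T's\le m(T-s)\le\Phi(\zeta)+Ks .$$
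So $ULP_T$ is partially calm of order $1/(2r)$ at each solution. The argument of (a) completes the proof. □

**Corollary 3.6.** *Suppose that (3.2) holds.*

*(a) Let $|\mathcal V_h-\mathcal V|\le h$ at the endpoints of admissible tuples. The infimum $m_h$ of $\Phi$ over admissible tuples with $J_T(x,u)\le\mathcal V_h(T,x(T))+h$ satisfies*
$$0\le m-m_h\le\mu(2h)^{1/(2r)} .$$

*(b) For $\lambda>0$, the infimum of $\Phi+\lambda\Gamma$ over admissible tuples lies between $m-C\lambda^{-1/(2r-1)}$ and $m$.*

*Proof.* In (a), the constraint admits every feasible tuple and forces $\Gamma\le2h$. For (b), minimize $\lambda\Gamma-\mu\Gamma^{1/(2r)}$ over $\Gamma\ge0$. □

Part (a) turns any uniform error estimate for a Hamilton–Jacobi–Bellman solver into an error estimate for the bilevel value. Part (b) concerns the linear penalty on which the necessary conditions of [16] rest.

**Remark 3.7.** Suppose that $ULP_T$ is feasible, $\mathcal V(T,\cdot)$ is continuous on its domain and $V$ is convex. Suppose also that the upper level dynamics are affine in $v$, apart from an extra state that adds $\int|v|^2dt$ to the cost. Then $ULP_T$ is well posed. Indeed, along a subsequence the other states converge uniformly and $v_k$ converges weakly. The limit is feasible and optimal, and convergence of the costs makes the convergence of $v_k$ strong.

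## 4. Application to pursuer-evader problems and examples

### 4.1. Time optimal pursuers

An evader with dynamics (1.1) and cost $\Phi$ faces a pursuer $\dot x=g(x,u)$, $|u|\le1$, $x(0)=x_0$, who reaches $\psi(y(T))$ in minimum time. Let $\mathcal T(z)$ be the minimum time from $x_0$ to $z$. Admissible tuples are defined as before, and feasibility now means $T=\mathcal T(x(T))$. We consider two pursuers.

- **(Z)** Navigation in a current: $g=g_0(x)+M(x)u$. Here $g_0$ and $M$ are smooth with linear growth, $M$ is invertible, and $|M^{-1}g_0|<1$. Put $r=1$.
- **(U)** The unicycle: $g=u_1g_1+u_2g_2$, with $g_1=(\cos x_3,\sin x_3,0)$ and $g_2=(0,0,1)$. Put $r=2$.

For these pursuers, nothing has to be assumed about the lower level solution.

**Theorem 4.1.** *(a) In both cases, let $\hat\zeta$ be a local solution at which the upper level is controllable. Then there is $\mu$ such that, for all admissible $\zeta$ near $\hat\zeta$,*
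$$\Phi(\zeta)+\mu\big(T-\mathcal T(x(T))\big)^{1/(2r)}\ge\Phi(\hat\zeta).$$

*(b) In case (Z), let $T$ range over a compact subset of $(0,\infty)$. For every trajectory $x$ from $x_0$ on $[0,T]$ there is a time optimal trajectory $x'$ from $x_0$ on some interval $[0,T']$ with*
$$|T-T'|+\max_{0\le\theta\le1}|x(\theta T)-x'(\theta T')|\le C\sqrt{T-\mathcal T(x(T))} .$$

*Proof.* Introduce a speed $\nu\in[0,2]$ and put $f=\nu g$ and $L=\nu^2/2$. Then $(A_1)$–$(A_3)$ hold. By the Cauchy–Schwarz inequality, $\mathcal V(T,z)=\mathcal T(z)^2/(2T)$ when $\mathcal T(z)\le2T$, and the optimal processes are the time optimal trajectories run at constant speed. A trajectory of $g$, taken with $\nu=1$, has gap at most $\varepsilon:=T-\mathcal T(x(T))$.

We check that every time optimal trajectory is smooth of index $r$. Let $H_0=\max_{|u|\le1}p\cdot g$. The maximum principle gives an adjoint $\hat p\ne0$ along which $H_0$ is a nonnegative constant. In case (Z) this constant is positive, because $0$ is an interior velocity. In case (U), if it were zero, then $\hat p$ would annihilate $g_1$ and $g_2$. Differentiation shows that $\hat p$ would also annihilate $[g_1,g_2]$ at some time, which is impossible.

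Normalize $H_0=1$. Near the extremal, $H=H_0^2/2$ is smooth. In case (Z), $H_{pp}$ is positive definite. In case (U), $B_0=g_1g_1^\top+g_2g_2^\top$, and $\eta^\top B_0=0$ implies
$$\eta^\top B_1=(\eta\cdot[g_1,g_2])\,\big((\hat p\cdot g_1)g_2-(\hat p\cdot g_2)g_1\big)^\top .$$
This vanishes only for $\eta=0$. So (1.3) holds in both cases.

Each $X_\xi$ has a constant speed $\nu(\xi)$, which is smooth in $\xi$. If $X_\xi$ is optimal on $[0,T']$, then it is a time optimal trajectory of duration $\nu(\xi)T'$ after a linear change of time. For $\xi=x(t_1)$ we have $\nu(\xi)t_1=\mathcal T(\xi)\in[t_1-\varepsilon,t_1]$, so $|\nu(\xi)-1|\le C\varepsilon$. The proof of Theorem 3.4(b) now gives (a), with
$$\Lambda(T',\xi')=\Psi\big(\nu(\xi')T',X_{\xi'}(T'\cdot)\big).$$

In the same way, Theorem 2.8 gives (b) near each time optimal trajectory. If (b) failed, there would be a sequence of trajectories violating it with constants tending to infinity, and their delays $\varepsilon$ would tend to zero. Since $\mathcal T$ is continuous, a subsequence would converge to a time optimal trajectory. This is a contradiction. □

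For $g_0=0$, part (b) says that almost shortest curves of a Riemannian metric lie within $C\sqrt\varepsilon$ of shortest geodesics. For geodesics on nonfocal manifolds, a linear estimate of this kind appears in [7]. Here conjugate points are allowed.

### 4.2. Optimality of the exponents

Let $n=r$, $\mathcal I=(3,5)$, $\hat T=4$, $x_0=0$, $U=[-1,1]$ and $f=b(t)u$. The function $b$ is smooth, vanishes on $[1,2]$, and equals
$$b(t)=\big((t-4)^{r-1},\dots,t-4,1\big)^\top\qquad(t\ge3).$$
Put $G_T=\int_2^Tbb^\top dt$ and $e=G_4e_1$, where $e_1$ is the first unit vector. On $[0,1]$ let $b=b_0e$, where $b_0$ is smooth, supported in $(0,1)$, and $\int b_0^2=1$. Let $a(x)=e\cdot x/|e|^2$. For a $C^2$ function $\omega\ge0$ with $\omega(0)=0$, put
$$L=\tfrac12u^2+b_0(t-1)^2\Big(\omega(a(x))-\tfrac12\big(1+e^\top G_4^{-1}e\big)a(x)^2\Big).$$

Every trajectory rests at some point $\alpha e$ during $[1,2]$. By the minimum energy formula, its cost is at least
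$$w(T,z,\alpha)=\omega(\alpha)-k(T)\alpha^2-\alpha\,e^\top G_T^{-1}z+\tfrac12z^\top G_T^{-1}z,$$
where $z=x(T)$ and $k(T)=\frac12e^\top(G_4^{-1}-G_T^{-1})e$. There is $\alpha_0>0$ such that this bound is attained whenever $|z|,|\alpha|\le\alpha_0$ and $T$ is near $4$.

For $T=4+s$ we have $G_T^{-1}e=e_1+O(|s|^r)$. Hence
$$k'(T)=\tfrac12\big(b(T)\cdot G_T^{-1}e\big)^2=\tfrac12s^{2r-2}(1+O(s)),\qquad k(4+s)\sim\frac{s^{2r-1}}{4r-2}.$$

The zero process is optimal on $[0,4]$, with $\hat p=0$. Near $p=0$, the Hamiltonian is $\frac12(b\cdot p)^2$ plus a function of $(t,x)$ that vanishes for $t\ge2$. So $A=0$ and $B_j=(bb^\top)^{(j)}$. If $\eta$ annihilates $B_0(4),\dots,B_{r-1}(4)$, then the polynomial $b\cdot\eta$ has a zero of order $r$ at $4$, and so $\eta=0$. Thus the zero process is regular of index $r$. It is smooth if $\omega$ is smooth.

For the upper level take $y=(y_1,y_2)\in\mathbb R^r\times\mathbb R$, $y_0=0$ and
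$$\dot y_1=v,\quad|v|\le1,\qquad\dot y_2=b_0(t-1)^2a(x),\qquad\psi(y)=y_1 .$$
Then $y_2(T)=\alpha$. Let $\zeta_s$ be the zero tuple with final time $4+s$. The tuple $\zeta_0$ is feasible, and the upper level is controllable there.

First let $\omega=|\alpha|^N$ with $N\ge3$. A feasible tuple near $\zeta_0$ satisfies $w_{\alpha\alpha}\ge0$, and therefore
$$T-4\le K|\alpha|^{(N-2)/(2r-1)}.\tag{4.1}$$
On the other hand, for small $s>0$,
$$\Gamma(\zeta_s)=\max_\alpha\big(k(4+s)\alpha^2-|\alpha|^N\big)\asymp s^{(2r-1)N/(N-2)} .$$

- Let $N=2r+1$. By (4.1), $\zeta_s$ has distance at least $s/C$ from the feasible set, while $\Gamma(\zeta_s)\asymp s^{2r+1}$. So the error bound in Theorem 3.4(a) is sharp.
- Let $N=4r$ and $\Phi=Ky_2(T)^2-T$. By (4.1), $\zeta_0$ is a local solution. The tuple $\zeta_s$ gains $s$, while $\Gamma(\zeta_s)\asymp s^{2r}$. So Theorem 3.4(b) is sharp, and ordinary partial calmness fails. An error bound implies partial calmness of the same order, so (c) is sharp too.
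- Let $N=4$. The zero extremal is not optimal beyond time $4$, and $\Gamma(\zeta_s)\asymp s^{4r-2}$. So the exponent $1/(4r-2)$ in Theorem 2.8 is sharp.

Finally, fix the final time at $T=4$, and take $\omega=e^{-1/\alpha^2}(\alpha-\alpha_0)^2$ and $\Phi=-y_2(T)$. The function $w(4,z,\cdot)$ differs from $\omega$ by an affine function. At each point of $(0,\alpha_0)$ it therefore exceeds the smaller of its values at $0$ and $\alpha_0$. So feasible tuples near $\zeta_0$ have $\alpha\le0$, and $\zeta_0$ is a local solution of $ULP_4$.

However, for small $\alpha>0$ there is an admissible tuple with $z=0$ that gains $\alpha$ and has gap $\omega(\alpha)$. Partial calmness of every positive order fails. Thus Theorem 3.4 does not extend to every fixed final time, even for $C^\infty$ data.

## 5. Conclusions and Outlook

For the class considered here, with free final time and a controllable upper level, Hölder partial calmness need not be assumed. At a smooth lower level process of index $r$ it holds with the sharp order $1/(2r)$, however degenerate or nonunique the lower level solution is. For well-posed problems, the same exponent bounds the effect of errors in the value function.

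Three questions remain. We have not treated lower level state constraints or bang-bang controls, for which the backward stability in Lemma 2.2 or the steering in Lemma 2.1 is not available. Terminal constraints that leave part of the lower level state free need a different argument, since shortening then need not preserve optimality. We also do not know whether the exponent in Theorem 3.5(b) can be improved for $r\ge2$.
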